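# HOW MANY STEPS BROYDEN'S METHODS TAKE ON LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gay proved that Broyden's methods solve a nonsingular linear system of order $n$ in at most $2n$ steps, and O'Leary traced this to a shrinking family of subspaces containing the residuals. We determine the exact number of steps. Let $A$ be the matrix of the system, $H_0$ a nonsingular initial approximation to its inverse, and $d$ the degree of the minimal polynomial of $AH_0$. Assume that the nonreal eigenvalues of $AH_0$ avoid the imaginary axis and one parabola, where breakdown can occur from every starting point. Then, from almost every starting point, the "good" method takes exactly $2d-1$ steps if $I-H_0A$ is singular or skew-symmetric, and exactly $2d$ steps otherwise. For the "bad" method, the upper bound falls to $\lfloor 3d/2\rfloor$ when $I-AH_0$ is skew-symmetric, and this bound is attained almost everywhere. Under the same assumption we also find its count for all other matrices outside one thin class of spectra.

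**Key words.** Broyden's method, finite termination, Krylov subspaces, skew-symmetric matrices.

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

Broyden's quasi-Newton methods [1] date from 1965. Applied to $g(x)=Ax-b$, with $A,H_0\in\mathcal R^{n\times n}$ nonsingular, they compute
$$s_k=-H_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,$$
where $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $v_k^Ty_k=1$. The *good* method takes $v_k$ parallel to $H_k^Ts_k$, and the *bad* method takes $v_k$ parallel to $y_k$.

Gay [4] discovered that every member of the family, barring breakdown, reaches the solution within $2n$ steps. O'Leary [7] explained this as follows.

THEOREM 1.1. *(O'Leary) Let $k\le 2n-1$ be odd. Suppose that $y_k\ne0$, that $v_j^Ty_{j-1}\neq0$ for $1\le j\le k$, and that $v_0$ lies in the range of $(I-AH_0)^T$. Then $g_{k+1}$ is orthogonal to linearly independent vectors $z_1,z_3,\dots,z_k$. In particular, at most $2n$ steps are needed.*

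Gerber and Luk [6] extended Gay's theorem to rectangular systems. The use of Krylov spaces to bound the number of steps goes back to [4, 6], as do nonorthogonality conditions under which such bounds are attained. Those conditions, like the hypotheses of Theorem 1.1, concern vectors produced during the iteration. They do not tell us how many steps a given pair $A,H_0$ requires, and we shall see that for some pairs they fail from every starting point.

Our aim is to read the number of steps from $A$ and $H_0$. Let $d$ be the degree of the minimal polynomial of $AH_0$. Put $e=1$ if $1$ is an eigenvalue of $AH_0$, and $e=0$ otherwise. We make one assumption.

**Assumption S.** *No nonreal eigenvalue $\mu$ of $AH_0$ has $\operatorname{Re}\mu=0$. For the good method, in addition, none has $\operatorname{Re}\mu=-(\operatorname{Im}\mu)^2$.*

This holds, for example, if the spectrum is real or lies in the open right half-plane. Defective and nonnormal matrices are allowed. Under Assumption S, Theorem 4.6 gives the following counts for almost every $x_0$, where "skew" means skew-symmetric.

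| Method | Condition | Steps |
|---|---|---|
| good | $I-H_0A$ is singular or skew | $2d-1$ |
| good | all other cases | $2d$ |
| bad | $I-AH_0$ is skew | $\lfloor 3d/2\rfloor$ |
| bad | $AH_0$ has a real eigenvalue $\ne1$, or has no nonreal eigenvalue with real part $1$ | $2d-e$ |

Each count is also an upper bound for every $x_0$ from which the method does not break down.

The third line arises because the bad method then retains two secant equations without being designed to. Gay and Schnabel [5] shortened the iteration by retaining old secant equations deliberately, and a count of $n+n/2$ is familiar from IDR(2) [8]. The orthogonality behind it is a standard property of skew matrices; see [3]. Most of our work goes into showing that no further savings occur.

## 2. The Dimension of the Residual Spaces.

Put $F_k=I-AH_k$. The relations $g_{k+1}=F_kg_k$ and $F_{k+1}=F_k(I-y_kv_k^T)$ of [7], and the determinant formula for a rank-one update, give
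$$y_{k+1}=-(v_k^Tg_k)F_ky_k,\qquad \det H_{k+1}=-(v_k^Tg_k)\det H_k .$$
As long as the $H_k$ are nonsingular, the directions therefore obey
$$w_{k+1}=T_kw_k,\qquad T_{k+1}x=T_kx-\ell_k(x)\,w_{k+1},\tag{2.1}$$
where $\ell_k$ is a linear functional with $\ell_k(w_k)=1$. In particular $T_{k+1}w_k=0$.

For the bad method we take $T_k=F_k$, $w_k$ parallel to $y_k$, and $c=0$. For the good method we take $T_k=A^{-1}F_kA=I-H_kA$, $w_k$ parallel to $s_k$, and $c=1$. In both cases
$$\ell_k(x)=\frac{w_k\cdot(I-cT_k)x}{\delta_k},\qquad \delta_k=w_k\cdot(I-cT_k)w_k,\tag{2.2}$$
and hence
$$\ell_{k+1}(w_k)=\frac{w_k\cdot w_{k+1}}{\delta_{k+1}}.\tag{2.3}$$
We write $T=T_0$ and call $w_0$ the *start*. It is an invertible affine function of $x_0$. Rescaling a vector $w_k$ merely rescales its successors.

Step $k$ is *sound* if $w_k\ne0$, $\ell_k$ is defined, and $I-T_{k+1}$ is nonsingular. After $k$ sound steps, $g_k=0$ if and only if $w_k=0$. An unsound step with $w_k\neq0$ is a *breakdown*. If $T_kw_k=\lambda w_k$ with $w_k\ne0$, then step $k$ is sound, because $\lambda\ne1$ and the update only replaces this eigenvalue by $0$.

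Let $K_k=\operatorname{span}\{w_k,T_kw_k,T_k^2w_k,\dots\}$. When $K_k\ne0$, call step $k$ a *pause* if $T_k$ is one-to-one on $K_k$, and a *drop* otherwise. In a drop, the kernel of $T_k$ in $K_k$ is spanned by a single vector $u_k$. The next lemma is a version of the arguments in [4, 6].

LEMMA 2.1. *Let steps $0,\dots,k$ be sound.*

*(a) $K_{k+1}=T_kK_k$. Thus a pause preserves the dimension and a drop lowers it by one.*

*(b) If step $k$ is a pause, then step $k+1$ is a drop, with $u_{k+1}=w_k$.*

*(c) If step $k$ is a drop, then step $k+1$ is a drop if and only if $\ell_k(u_k)=0$.*

*Proof.* The range of $T_{k+1}-T_k$ is spanned by $w_{k+1}$, so the two operators generate the same Krylov space from $w_{k+1}$. This gives (a), and (b) follows.

In (c), $K_{k+1}$ is a $T_k$-invariant hyperplane of $K_k$, so it does not contain $w_k$. A vector $x\in K_k$ is annihilated by $T_{k+1}$ exactly when $x-\ell_k(x)w_k$ is a multiple of $u_k$. If $\ell_k(u_k)\ne0$, these vectors form the line through $w_k$, which meets $K_{k+1}$ only in $0$. If $\ell_k(u_k)=0$, they form the plane spanned by $w_k$ and $u_k$, which meets $K_{k+1}$ in a line. □

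In a terminating run, (a) shows that $K_k$ is exactly the span of the $w_j$ with $j\ge k$. In the $y$ coordinates this is the span of all remaining residuals. By (2.3), a pause at step $k$ is followed by two consecutive drops precisely when $w_k\cdot w_{k+1}=0$.

THEOREM 2.2. *From every starting point, unless a breakdown occurs in the first $N$ steps, $g_k=0$ for some $k\le N$, where*
$$N=\begin{cases}\lfloor 3d/2\rfloor&\text{for the bad method with $T$ skew,}\\ 2d-1&\text{for the good method with $T$ skew,}\\ 2d-e&\text{otherwise.}\end{cases}$$

*Proof.* Let $d_0=\dim K_0\le d$. At each of the dimensions $d_0,\dots,1$ there is at most one pause, followed by one drop. If $d_0=d$ and $e=1$, there is no pause at dimension $d$. This gives the bound $2d-e$. If $T$ is skew and nonsingular, then $w_0\cdot w_1=0$, so there is no pause at dimension $d_0-1$. This gives $2d-1$.

Now let $T$ be skew and $c=0$. Let $E_0$ be spanned by the vectors $T^{2j}w_0$, and $E_1$ by the vectors $T^{2j+1}w_0$. These spaces are orthogonal, since odd powers of $T$ are skew. Suppose that $T_k$ maps each into the other and that $w_k$ lies in one of them. The orthogonal projector onto $w_k^\perp$ preserves both spaces, so $T_{k+1}$ also maps each into the other.

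By induction $w_k\cdot w_{k+1}=0$ for all $k$. Hence there is no pause at dimension $1$, and there are no pauses at two consecutive dimensions. This leaves at most $\lfloor d_0/2\rfloor$ pauses. □

## 3. The Behavior Near an Invariant Subspace.

Until Theorem 4.6 we study (2.1)–(2.2) on a Euclidean space $V$ of dimension $d$. We assume that $T$ is *cyclic*, meaning that $V$ is a Krylov space of $T$. We also assume that $I-T$ is nonsingular and that its eigenvalues satisfy Assumption S. As before, $e=1$ if $T$ is singular and $e=0$ otherwise.

Each monic real divisor of the characteristic polynomial $\chi$ of $T$ belongs to exactly one invariant subspace. We may therefore *remove* a real eigenvalue or a conjugate pair by passing to an invariant subspace of codimension one or two. Restrictions and quotients inherit our assumptions. An *imaginary pair* is a pair of eigenvalues $\pm i\omega$ with $\omega>0$.

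We use three definitions.

- $L(T)$ is the largest number of consecutive sound steps from any start.
- $T$ is *full* if $L(T)=2d-e$.
- An index $k$ is *active* if, for some start, steps $0,\dots,k+1$ are sound and $w_k\cdot w_{k+1}\ne0$.

All quantities in (2.1) are rational functions of the start. Thus a nonvanishing condition that holds for one start holds outside a proper algebraic set, and finitely many such conditions can be imposed together.

LEMMA 3.1. *(a) $T$ is full if and only if $e,e+2,\dots,2d-e-4$ are active. In that case $2d-e-2$ is also active, provided $d>e$.*

*(b) Let $S\ne0$ be invariant. Then $L(T)\ge L(T|_S)$, and indices active for $T|_S$ are active for $T$.*

*(c) Suppose also that $T|_S$ is full, and is singular if $T$ is. If $S$ has codimension one, then $T$ is full. If $S$ has codimension two and $2d-e-4$ is active, then $T$ is full.*

*Proof.* A run with $2d-e$ sound steps must pause at $e,e+2,\dots,2d-e-2$ and never drop twice in succession. So these indices are active.

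Conversely, almost every start has $K_0=V$. If $Tu=0$ with $u\ne0$, then step $0$ is sound and $\ell_0(u)\ne0$ for the start $u$, and so for almost every start. Activity of the listed indices now produces pauses at $e,e+2,\dots,2d-e-2$. The steps taken in dimension one are automatically sound. This proves (a).

A run started in $S$ is a run of $T|_S$, and it leaves the operator on $V/S$ unchanged. This proves (b), and (c) follows from (a) and (b). □

LEMMA 3.2. *Let $d=2$ and let the eigenvalues be nonreal. Then $L(T)=3$ if $T$ is skew, and $T$ is full otherwise. If $c=1$, the index $1$ is active in both cases.*

*Proof.* Let $I-T$ have eigenvalue $\mu$, trace $t=2\operatorname{Re}\mu\ne0$, and determinant $D>0$. Its Rayleigh quotient $R(w)$ has range $[r_-,r_+]$, where $r_-+r_+=t$. Note that $w_2=Tw_1-\ell_0(w_1)w_1$.

Let $c=0$. Since $T_1$ and $T_2$ are singular, taking traces gives
$$\det(I-T_1)=t-R(w_0),\qquad \det(I-T_2)=t-R(w_1).$$
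Each takes the value $t/2$, so neither vanishes identically.

Let $c=1$. Then $\delta_0=R(w_0)|w_0|^2\not\equiv0$, and the Cayley–Hamilton theorem gives
$$\frac{\delta_1}{|w_1|^2}=1-\frac{w_1\cdot w_2}{|w_1|^2}=R(w_1)+1-t+\frac{D}{R(w_0)} .$$
Suppose that this is a constant $\kappa$. As $R(w_1)$ is bounded, $0\notin[r_-,r_+]$. The increasing map $r\mapsto\kappa+t-1-D/r$ takes this interval onto itself, so $r_\pm$ are roots of
$$r^2-(\kappa+t-1)r+D.$$
For $\kappa=1$ there are no real roots. For $\kappa=0$ the roots sum to $t-1$, which forces $r_-=r_+=t/2$. Substitution then gives $\operatorname{Re}\mu=-(\operatorname{Im}\mu)^2$, which is excluded. Thus $w_1\cdot w_2\not\equiv0$ and $\delta_1\not\equiv0$.

For both methods, then, steps $0$ and $1$ are sound almost everywhere, and $K_2$ is a line. Step $2$ is a pause exactly when $w_0\cdot Tw_0\ne0$. □

A start close to an invariant subspace first imitates a run inside that subspace, and then begins a run for a smaller operator. To make this precise, let $T'$ be the restriction of an operator $T^\flat$ on $V$ to an invariant subspace $V'$, with $I-T^\flat$ nonsingular. We say that $T$ *leads to $T'$ in $j$ steps* if, for each $w'$ in a dense subset of $V'$, there is a sequence of starts with $j$ sound steps along which $T_j\to T^\flat$ and a multiple of $w_j$ tends to $w'$. By continuity,
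$$L(T)\ge j+L(T'),\quad\text{and $j+k$ is active for $T$ whenever $k$ is active for $T'$.}\tag{3.1}$$

LEMMA 3.3. *(a) If $T$ is singular and $d\ge2$, then $T$ leads to $T|_{TV}$ in one step.*

*(b) Let $T$ be nonsingular, let $S\ne0$ be obtained by removing a nonreal pair, and let $T|_S$ be full. Then $T$ leads in $2d-4$ steps to an operator on a plane whose eigenvalues are that pair.*

*Proof.* For (a), start at $u+\varepsilon x$, where $u$ is a null vector. Then $w_1=\varepsilon Tx$ and $T_1\to T$.

For (b), put $W_0=I$ and $W_{i+1}=T_{2i+1}W_i$. We claim that in every run the range of $W_iT-T_{2i}W_i$ lies in $\operatorname{span}\{w_{2i}\}$, and that
$$w_{2i}=W_i\,\pi(T)w_0\quad\text{for every monic polynomial $\pi$ of degree $i$.}\tag{3.2}$$
Both claims are trivial for $i=0$. The first claim for $i$ gives $W_{i+1}T=T_{2i+1}T_{2i}W_i$. Together with $W_{i+1}w_0=0$, this yields (3.2) for $i+1$. It also yields the first claim for $i+1$, since by (2.1) the range of $T_{2i+1}T_{2i}-T_{2i+2}T_{2i+1}$ lies in $\operatorname{span}\{w_{2i+2}\}$.

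Let $j=d-2$, and let $\psi$ be the quadratic factor removed, so that $S=\psi(T)V$. Choose $x\notin S$ such that the start $\psi(T)x$ has $2j$ sound steps. For this run write $W=W_j$ and $T^\flat=T_{2j}$. Since $K_0=S$ and $w_{2j}=0$, the claims give $WS=0$ and $T^\flat W=WT$. Also, $W$ induces the invertible operator $T^j$ on $V/S$. Hence $V'=WV$ is a plane on which $T^\flat$ is similar to the operator induced by $T$ on $V/S$.

Let $p$ be a real polynomial of degree at most one. By continuity of roots, $\chi+\varepsilon p=\pi_\varepsilon\psi_\varepsilon$ with real monic factors and $\psi_\varepsilon\to\psi$. The starts $\psi_\varepsilon(T)x$ tend to $\psi(T)x$, and (3.2) gives $w_{2j}/\varepsilon\to Wp(T)x$. These limits fill $V'$, because $x$ and $Tx$ span $V/S$. □

Imaginary pairs need a different limit. Let $S$ be the invariant plane for $\pm i\omega$. Relative to $V=S\oplus S^\perp$, write
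$$T=\begin{pmatrix}J&X\\0&C\end{pmatrix},\qquad T^\flat=\begin{pmatrix}0&(I-cJ)^{-1}X\\0&C\end{pmatrix},\qquad V'=T^\flat V.\tag{3.3}$$

LEMMA 3.4. *Let $T$ be nonsingular, with an imaginary pair and $d\ge3$. Then $T$ leads in three steps to $T'=T^\flat|_{V'}$, which is similar to $C$. If $T$ is skew, so is $T'$.*

*Proof.* The similarity follows from $T^\flat T^\flat x=T^\flat Cx$ for $x\in S^\perp$. If $T$ is skew, then $X=0$ and $T'=C$.

First take a start $w_0\in S$ with $w_0\cdot Tw_0=0$. Since $J^2=-\omega^2I$,
$$\ell_0(w_1)=c\omega^2,\qquad w_2=-\omega^2(w_0+cw_1),\qquad \delta_1=(1+c\omega^2)|w_1|^2.\tag{3.4}$$
By (2.3), $T_2$ annihilates $S$. For $c=0$, $T_1|_S$ is nilpotent, and $T_2$ is $T$ times the orthogonal projector onto $S^\perp$. For $c=1$ we have
$$I-T_{k+1}=(I+w_{k+1}w_k^T/\delta_k)(I-T_k).$$
So $I-T_2=\operatorname{diag}(B,I)(I-T)$ for some $B$, and $T_2S=0$ forces $B=(I-J)^{-1}$. In both cases the first three steps are sound and $T_2=T_3=T^\flat$.

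For a general start put $\eta=w_0\cdot w_1$. We have $T_2w_1=0$ and $T_2w_0=-(\eta/\delta_1)w_2$. Therefore, for every monic quadratic $\pi$,
$$w_3=T_2\,\pi(T)w_0+\pi(0)\frac{\eta}{\delta_1}\,w_2.\tag{3.5}$$

Fix a vector $z$ whose Krylov space is $V$; such vectors are dense. For $\zeta=i\omega+\rho e^{i\theta}$ with $\rho$ small, put
$$\xi=(T-\zeta I)^{-1}z,\qquad w_0=\operatorname{Im}\xi,\qquad \pi(t)=(t-\zeta)(t-\bar\zeta).$$
Then $\pi(T)w_0=(\operatorname{Im}\zeta)z$. The function $\xi$ has a pole of some order $\nu\ge1$ at $i\omega$. Its leading coefficient is an eigenvector whose real and imaginary parts span $S$. So $|w_0|$ has exact order $\rho^{-\nu}$, uniformly in $\theta$, and the direction of $w_0$ approaches $S$.

It suffices to find $\zeta\to i\omega$ with $\eta=o(|w_0|)$. A subsequence of the normalized starts then converges to a start of the kind just treated, and (3.5) gives $w_3\to\omega T^\flat z$.

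Let $f=\xi^T\xi$, a meromorphic function of $\zeta$. From $T\xi=\zeta\xi+z$ we obtain
$$\eta=(\operatorname{Re}\zeta)|w_0|^2+\tfrac12(\operatorname{Im}\zeta)\operatorname{Im}f .$$
There are three cases.

1. The function $f$ has a pole of order at least two. Then $\operatorname{Im}f$ has zeros on both the left and right halves of every small circle about $i\omega$. So $\eta$ changes sign on the circle and has a zero there.
2. We have $f=O(1/\rho)$ and $\nu\ge2$. Taking $\operatorname{Re}\zeta=0$ gives $\eta=O(1/\rho)=o(|w_0|)$.
3. We have $f=O(1/\rho)$ and $\nu=1$. Then $\rho\eta$ tends to a continuous function of $\theta$ that takes opposite values at antipodal points. Along a direction where this function vanishes, $\eta=o(1/\rho)$. □

## 4. The Exact Number of Steps.

The limit in Lemma 3.4 spends only three steps on two dimensions, so it cannot by itself prove that $T$ is full. We will combine different limits, one for each index that must be active. Three indices require direct computation.

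LEMMA 4.1. *Let $T$ be nonsingular and not skew, with an imaginary pair and $d\ge3$. Then $2$ is active.*

*Proof.* Use the notation (3.3). If $J$ is not skew, apply Lemmas 3.2 and 3.1 to $S$. Suppose that $J$ is skew. Lemma 3.4 gives $L(T)\ge4$, so we need only show that $w_2\cdot w_3\not\equiv0$.

Start at $w_0=q+\varepsilon x$, where $q\in S$, $|q|=1$, and $x\in S^\perp$. Put $z=(T^2+\omega^2I)w_0$. Let $\kappa=\varepsilon$ if $X\ne0$, and $\kappa=\varepsilon^2$ if $X=0$. Then $\eta$ and all products $T^iw_0\cdot T^jz$ are $O(\kappa)$. By (3.5),
$$w_3=Tz-\ell_0(z)w_1-\ell_1(z)w_2+\omega^2(\eta/\delta_1)w_2,$$
where $\ell_0(z)=O(\kappa)$ and
$$\delta_1\ell_1(z)=w_1\cdot(z-cTz)+c|w_1|^2\ell_0(z).$$
As $\varepsilon\to0$, (3.4) gives $|w_1|^2\to\omega^2$, $w_1\cdot w_2\to-c\omega^4$, and $|w_2|^2/\delta_1\to\omega^2$. It also gives
$$w_2\cdot Tz=(T^2w_0-c\omega^2w_1)\cdot Tz+o(\kappa).$$
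The terms containing $c$ cancel, leaving
$$w_2\cdot w_3=T^2w_0\cdot Tz-\omega^2w_1\cdot z+\omega^4\eta+o(\kappa)=T^2w_0\cdot T^3w_0+o(\kappa).$$
If $X\ne0$, this is $-\varepsilon\omega^2\,q\cdot XC^2x+o(\varepsilon)$. If $X=0$, it is $\varepsilon^2\,C^2x\cdot C^3x+o(\varepsilon^2)$, and $C$ is not skew. Since $C$ is invertible, the leading coefficient is nonzero for suitable $q$ and $x$. □

LEMMA 4.2. *Let $c=1$ and $d=4$, and let $T$ be nonsingular and skew. Then $3$ is active.*

*Proof.* Lemmas 3.4 and 3.2 give $L(T)\ge6$. A unit start $q_0$ with Krylov space $V$ generates an orthonormal basis in which
$$Tq_0=\alpha q_1,\quad Tq_1=\varepsilon q_2-\alpha q_0,\quad Tq_2=\beta q_3-\varepsilon q_1,\quad Tq_3=-\beta q_2.$$
Let $q_0$ approach an invariant plane. Then $\varepsilon\to0$ through nonzero values. The numbers $\alpha,\beta$ stay bounded and away from zero, since $\alpha^2\beta^2=\det T$.

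Put $h=1+\alpha^2$ and rescale $w_1$ to $q_1$. Then
$$\ell_0(x)=(q_0+\alpha q_1)\cdot x,\qquad \ell_1(x)=\Big(q_1+\frac\varepsilon hq_2\Big)\cdot x,\qquad w_2=\varepsilon q_2-\alpha q_0-\alpha^2q_1 .$$
The operator $T_2$ annihilates $q_0$ and $q_1$. Hence $w_3=\varepsilon r$, where
$$r=T_2q_2=\beta q_3+\frac\varepsilon h(\alpha q_0-q_1-\varepsilon q_2),\qquad T_2r=-\beta^2q_2-\frac{\varepsilon^2}{h}r .$$
It follows that $r\cdot T_2r=O(\varepsilon^4)$, that $w_2\cdot(r-T_2r)=\beta^2\varepsilon+O(\varepsilon^3)$, and that $\delta_2=\alpha^2h+O(\varepsilon^2)$. For small $\varepsilon$, therefore,
$$\frac{w_3\cdot w_4}{\varepsilon^2}=r\cdot T_2r-\varepsilon\,\ell_2(r)|r|^2=-\frac{\beta^4\varepsilon^2}{\alpha^2h}+O(\varepsilon^4)\ne0.\qquad\square$$

LEMMA 4.3. *Let $c=1$ and $d=4$. Suppose that $T$ is full, has imaginary pairs $\pm i\omega$ and $\pm i\beta$ (possibly equal), and is skew on every invariant plane. Then $5$ is active.*

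*Proof.* As $T$ is full, we need only show that $w_5\cdot w_6\not\equiv0$. Use the notation (3.3). We have $X\ne0$, since otherwise $T$ would be skew, contrary to Theorem 2.2. If $T'$ is not skew, then $2$ is active for $T'$ and (3.1) applies. So let $T'$ be skew.

Start at $q+\varepsilon x$, with unit vectors $q\in S$ and $x\in S^\perp$, and put $\sigma=q\cdot Xx$. By (3.4) and (3.5), $T_3\to T^\flat$ and $w_3/\varepsilon\to p+u$, where
$$p=(\omega^2-\beta^2)T^\flat x\in V',\qquad u=-\omega^2\sigma(I-J)^{-1}q\in S .$$

*Case $\beta=\omega$.* Choose $\sigma\ne0$. Then $w_3/\varepsilon\to u\ne0$, so $T_4\to T^\flat$. Perturb the starts, without changing these limits, so that each has eight sound steps.

By (3.2), $w_4$ lies in the range of $T_3T_1$. This operator annihilates $w_0$ and $w_1$, and its limit has rank two and range $V'$. So a subsequence of the directions of $w_4$ converges to a direction in $V'$. By (3.4), every start for the skew operator $T'$ has $w_1\cdot w_2\ne0$. Hence $w_5\cdot w_6\not\equiv0$.

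*Case $\beta\neq\omega$.* By continuity it suffices to continue the iteration from $T_3=T^\flat$ and $w_3=p+u$. Put
$$\tau=-\ell_3(T'p),\qquad \Delta=\beta^2\ell_3(u).$$
Using $\ell_3(p)+\ell_3(u)=1$, we find
$$w_4=T'p,\qquad w_5=\tau w_4-\beta^2p,\qquad T_4w_5=\tau w_5-\Delta w_4 .$$
Since $p\perp w_4$, we have $\delta_4=(1-\tau)|w_4|^2$ and $\ell_4(w_5)=\tau+\Delta/(1-\tau)$. Therefore
$$w_5\cdot w_6=-\frac{\Delta(\tau+\beta^2)}{1-\tau}\,|w_4|^2 .$$

Let $h=\omega^2/(1+\omega^2)$. The map $(I-J)^{-1}$ multiplies inner products by $1/(1+\omega^2)$, so
$$\delta_3\Delta=\beta^2(p+u)\cdot u=h\beta^4\sigma^2,$$
$$\delta_3(\tau+\beta^2)=\beta^2(p+u)\cdot u-(1+\beta^2)\,u\cdot T'p=h\sigma\,q\cdot XEx,$$
where $E=\beta^4I+(1+\beta^2)(\omega^2-\beta^2)C$. The operator $E$ is invertible because $C$ has imaginary eigenvalues.

At a pair $(q,x)$ with $\sigma=0$ we have $\delta_3=|p|^2\ne0$ and $\tau=-\beta^2\ne1$. The bilinear forms $q\cdot Xx$ and $q\cdot XEx$ are both nonzero at some nearby pair. There $w_5\cdot w_6\ne0$. □

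We can now treat every cyclic operator for the good method. Part (c) below is needed to carry the induction.

LEMMA 4.4. *Let $c=1$.*

*(a) $T$ is full unless it is nonsingular and skew.*

*(b) If $T$ is nonsingular and skew, then $L(T)=2d-1$, and $3,5,\dots,2d-3$ are active.*

*(c) If $T$ is nonsingular and has a nonreal eigenvalue, then $2d-3$ is active.*

*Proof.* We use induction on $d$. Lines are trivial, and Lemma 3.2 covers planes with nonreal eigenvalues. We begin with two observations.

First, Lemma 3.4 and part (c) in dimension $d-2$ show:

(∗) If $T$ is nonsingular and has two nonreal pairs, counted with multiplicity, one of which is imaginary, then $3+2(d-2)-3=2d-4$ is active.

Second, let $T$ be nonsingular and not skew, with a nonreal eigenvalue and $d\ge3$. Then one of the following holds.

(I) Some nonreal pair can be removed so that the restriction is not skew.

(II) We have $d=4$, both pairs are imaginary, and $T$ is skew on every invariant plane.

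Indeed, if (I) fails, then $T$ has no real eigenvalue and is skew on every proper invariant subspace. Suppose that $d>4$. A repeated pair would give a four-dimensional restriction that is skew but not diagonalizable over the complex numbers, which is impossible. So $V$ is a direct sum of invariant planes. The form $x\cdot Tx$ vanishes on the sum of any two of them, and hence on $V$, a contradiction.

*Part (a).* Suppose that $T$ has at least two real eigenvalues, counted with multiplicity. Remove one, keeping a zero eigenvalue if there is one. The restriction still has a real eigenvalue, so it is full by induction, and Lemma 3.1(c) applies. We may now assume that $T$ has at most one real eigenvalue and that $d\ge3$.

If $T$ is singular, removing a nonreal pair leaves a full singular restriction. The remaining index $2d-5$ is active by part (c) for the nonsingular operator $T|_{TV}$.

Let $T$ be nonsingular and not skew. In case (I) the restriction is full, and we need only the index $2d-4$. If the removed pair is not imaginary, Lemma 3.3(b) leads to an operator with nonzero trace. That operator is not skew, so $0$ is active for it, and (3.1) applies. If the pair is imaginary, use Lemma 4.1 when $d=3$ and (∗) when $d\ge4$.

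In case (II), the index $4$ is active by (∗), the index $2$ by Lemma 4.1, and the index $0$ because $T$ is not skew.

*Part (b).* Let $d\ge4$. The odd indices from $3$ to $2d-7$ are active by restriction. For $d=4$, the index $2d-5$ is active by Lemma 4.2. For $d\ge6$, apply Lemma 3.4 twice and then part (c), obtaining the active index $6+2(d-4)-3=2d-5$.

For almost every start, step $0$ is a pause and steps $1$ and $2$ are drops. We show that step $3$ is a pause. Put $u=w_0+w_1$, so that $T_2u=0$. Skewness gives $\ell_0(x)=u\cdot x/|w_0|^2$ and $u\cdot T^{-1}u=0$. Hence $u\in T(\ker\ell_0)=K_2$, and we may take $u_2=u$. With $\gamma=|w_1|^2/|w_0|^2$,
$$\delta_2\ell_2(u)=(T^2w_0-\gamma w_1)\cdot(w_0+w_1)=-(1+\gamma)|w_1|^2\ne0 .$$
By Lemma 2.1(c), step $3$ is a pause, at dimension $d-2$. The active indices found above give further pauses at $5,\dots,2d-3$. The last is at dimension one, and (b) follows.

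*Part (c).* If $T$ is skew, use (b). In case (I), Lemmas 3.3(b) and 3.2 make $(2d-4)+1$ active. In case (II), use (a) and Lemma 4.3. □

LEMMA 4.5. *Let $c=0$.*

*(a) If $T$ is skew, then $L(T)=\lfloor3d/2\rfloor$.*

*(b) If $T$ has a nonzero real eigenvalue, or has no imaginary pair, then $T$ is full.*

*Proof.* (a) A cyclic skew operator is singular exactly when $d$ is odd. For even $d$, Lemmas 3.4 and 3.2 give $L(T)\ge3d/2$. For odd $d\ge3$, apply Lemma 3.3(a) first. The case $d=1$ is trivial, and Theorem 2.2 gives the reverse inequality.

(b) We use induction, starting from lines and Lemma 3.2. If $T$ is singular, then $T|_{TV}$ satisfies the hypothesis and is full. Apply Lemma 3.1(c) if this restriction is singular, and Lemma 3.3(a) if it is not.

Let $T$ be nonsingular. Suppose that a real eigenvalue or a nonimaginary pair can be removed so that the hypothesis still holds on a nonzero subspace. Then $T$ is full by Lemmas 3.1(c), 3.3(b), and 3.2.

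In the only remaining case, $T$ has one real eigenvalue and $m\ge1$ imaginary pairs. Removing a pair leaves a full restriction, so we need only the index $2d-4$. For $m=1$, use Lemma 4.1. For $m\ge2$, two applications of Lemma 3.4 lead to an operator of dimension $d-4$ that retains the real eigenvalue and is therefore full. By Lemma 3.1(a) and (3.1), the index $6+2(d-4)-2=2d-4$ is active. □

Returning to $\mathcal R^n$, with $d$ and $e$ as in §1, we obtain the main result.

THEOREM 4.6. *Let $A$ and $H_0$ be nonsingular and satisfy Assumption S. For every $x_0$ outside a proper algebraic subset of $\mathcal R^n$, the following hold, with no breakdown.*

*(a) The good method reaches the solution in exactly $2d-1$ steps if $I-H_0A$ is singular or skew-symmetric, and in exactly $2d$ steps otherwise.*

*(b) If $I-AH_0$ is skew-symmetric, the bad method reaches the solution in exactly $\lfloor3d/2\rfloor$ steps. Assumption S is automatic in this case.*

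*(c) If $AH_0$ has a real eigenvalue other than $1$, or has no nonreal eigenvalue with real part $1$, the bad method reaches the solution in exactly $2d-e$ steps.*

*In each case, no run that avoids breakdown takes more steps than the number stated.*

*Proof.* Choose $w$ whose Krylov space $V$ under $T$ has dimension $d$. If $T$ is not skew, require also that $w\cdot Tw\ne0$. Then $T|_V$ is cyclic, has the same minimal polynomial as $T$, and is skew exactly when $T$ is.

Lemmas 4.4 and 4.5 provide a start in $V$ with the stated number of sound steps. Hence every start outside a proper algebraic subset of $\mathcal R^n$ has that many. Theorem 2.2 shows that these runs then terminate, and it gives the last assertion. □

## 5. Rectangular and Singular Systems.

Let $A\in\mathcal R^{m\times n}$ be nonzero, and write $\mathbf R$ and $\mathbf N$ for range and null space. Following Gerber and Luk [6], suppose that $\mathbf R(H_0)=\mathbf R(A^T)$ and $\mathbf N(H_0)=\mathbf N(A^T)$.

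THEOREM 5.1. *Theorem 4.6 remains true in this setting, with "a least squares solution" in place of "the solution", if $AH_0$ is restricted to $\mathbf R(A)$ and $H_0A$ to $\mathbf R(A^T)$ throughout. This includes Assumption S and the definitions of $d$ and $e$.*

*Proof.* By induction, for both methods, $v_k\in\mathbf R(A)$, and $H_k$ annihilates $\mathbf N(A^T)$ and maps into $\mathbf R(A^T)$. The component of $g_k$ in $\mathbf N(A^T)$ is constant and has no effect on the iteration. In orthonormal bases of $\mathbf R(A^T)$ and $\mathbf R(A)$, the iteration is the same method applied to a nonsingular square system. The residual of that system vanishes exactly at least squares solutions. □

## 6. Concluding Notes.

Assumption S cannot simply be omitted. Let $I-T$ be a normal $2\times2$ matrix with nonreal eigenvalue $\mu$. The formulas in Lemma 3.2 show that both methods break down at step $0$ from every nonzero start if $\operatorname{Re}\mu=0$. The good method does so at step $1$ if $\operatorname{Re}\mu=-(\operatorname{Im}\mu)^2$.

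It is remarked in [7, §5] that $v_k^Ty_{k-1}=0$ brings earlier termination. Lemma 2.1 shows that the timing matters. Take the bad method with $T$ a normal $2\times2$ matrix whose eigenvalues are nonreal, with real part other than $0$ or $1$. Then $v_2^Ty_1=0$ for every nonzero start, yet all four steps are needed.

The proofs work in any fixed inner product. Suppose that the symmetric part $P$ of $A$ is positive definite, and take $H_0=P^{-1}$, as in the splitting of Concus and Golub [2]. Then $I-AH_0$ is skew in the inner product $x^TP^{-1}y$. For every such $A$, the member of Broyden's family with $v_k$ parallel to $H_0y_k$ therefore terminates within $\lfloor3n/2\rfloor$ steps from almost every starting point.

Under Assumption S the classification is complete for the good method. For the bad method one case is left open: $I-AH_0$ is not skew, while $AH_0$ has a nonreal eigenvalue with real part $1$ and no real eigenvalue other than $1$. All of our results assume unit step lengths and exact arithmetic.
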